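# Online Factorization of Slowly Mixing Networks From Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The leading singular subspaces of a random walk's frequency matrix give a low-dimensional description of the underlying network. Known guarantees for learning them from one trajectory, online or in batch, multiply the i.i.d. sample size by the mixing time. We remove this factor. Our one-pass algorithm uses $O(mr)$ memory for $m$ states and rank $r$, and it applies to every irreducible chain with a singular value gap. Its finite-sample complexity is the sum of two terms. The first is proportional to $1/\epsilon$ and is bounded independently of the mixing time. The second is a burn-in that does not depend on $\epsilon$ and is governed by hitting times. We show that both terms are needed, and that the algorithm attains the exact local asymptotic minimax constant. The analysis rests on an identity that splits the noise of a singular subspace into a forward and a backward martingale. We also obtain exact recovery of lumpable partitions, with a nearly linear number of transitions on a family of metastable networks.

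# 1 Introduction

Many networks are seen only through a walk on their vertices, such as a sequence of trips, clicks or simulator states. A common way to summarize such a network is to factorize its matrix $F$ of long-run transition frequencies. The networks for which this is most useful often have bottlenecks, so their walks mix slowly.

Yang, Braverman, Zhao and Wang [22] posed the problem of learning the top $r$ singular subspaces of $F$ online with $O(mr)$ memory. Let $\sigma_i$ be the singular values of $F$, let $\Delta=\sigma_r-\sigma_{r+1}$, and let $\mu_{\max}$ be the largest stationary probability. Their algorithm keeps one transition per mixing period. They show that its diffusion limit reaches squared subspace error $\epsilon$ after

$$\widetilde O\Big(t_{\rm mix}\cdot\frac{r\mu_{\max}}{\epsilon\Delta^2}\Big)\tag{1}$$

transitions, with $t_{\rm mix}$ bounded through a conductance. Later finite-sample results also multiply the leading term by a mixing or relaxation time. This is so for streaming PCA with Markovian data [12], and even for spectral methods that store all the data [23, 19, 5].

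In this paper we prove, for the actual iterates of a one-pass algorithm with a random start, that

$$O\Big(\min\{\rho^2,t_{\rm mix}\}\cdot\frac{r\mu_{\max}}{\epsilon\Delta^2}\Big)+\widetilde O\Big(\min\{\mu_{\max}t_{\rm hit},t_{\rm mix}\}\cdot\frac{\mu_{\max}}{\Delta^2}\Big),\qquad \rho=\frac{\sigma_r+\sigma_{r+1}}{\sigma_r-\sigma_{r+1}},\tag{2}$$

transitions suffice. Here $t_{\rm hit}$ is the largest expected hitting time. The first term contains no logarithm, and the second does not depend on $\epsilon$. If $\sigma_{r+1}/\sigma_r$ is bounded away from one, the first term is the i.i.d. rate however slowly the chain mixes. We also identify the best possible constant in front of $1/\epsilon$ for each chain, and attain it.

Our method builds on Oja's iteration [15], iterate averaging [17], and updating at regeneration times, as in [14]. The variance bound is inspired by the forward–backward decomposition of Lyons and Zheng [13]. What is new is that the singular vector equations supply such a decomposition explicitly, without reversibility. Section 6 compares the results with earlier work.

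**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The $i$-th row of $M$ is $M_{i*}$, and $\|M\|_{2,\infty}=\max_i\|M_{i*}\|$. Vertical stacking is written $[M;M']$. The matrix $\Theta(U,U')$ holds the principal angles between two subspaces. The dilation of $M$ is $\mathcal A(M)=\begin{bmatrix}0&M\\M^\top&0\end{bmatrix}$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and $\widetilde O(\cdot)$ also hides logarithms.

# 2 Preliminaries

**Networks and Markov Chains:** Let $s_0,s_1,\dots$ be an irreducible Markov chain on $\{1,\dots,m\}$ with transition matrix $P$ and stationary law $\mu$. The initial state is arbitrary, and the chain may be periodic or nonreversible. Put $D=\mathrm{diag}(\mu)$ and $F=DP$. Both marginals of $F$ equal $\mu$, so $\sigma_1\le\mu_{\max}$.

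Let $T_j=\min\{t\ge1:s_t=j\}$ and $t_{\rm hit}=\max_{i,j}\mathbb E_iT_j$. Let $t_{\rm mix}$ be the total variation mixing time at level $1/4$.

**The Factorization Problem:** Fix $1\le r<m$ and assume only that $\Delta>0$. Let $U,V\in\mathbb R^{m\times r}$ hold the top left and right singular vectors of $F$. As in [22], the loss of an estimate is

$$\ell=\|\sin\Theta(\widehat U,U)\|_{\rm F}^2+\|\sin\Theta(\widehat V,V)\|_{\rm F}^2 .$$

The eigenvalues $\lambda_1\ge\dots\ge\lambda_{2m}$ of $\mathcal A(F)$ are the numbers $\pm\sigma_i$. Let $w_a=[x_a;y_a]$ be corresponding orthonormal eigenvectors, so that

$$Fy_a=\lambda_ax_a,\qquad F^\top x_a=\lambda_ay_a.\tag{3}$$

We take $(w_1,\dots,w_r)=[U;V]/\sqrt2$. The first $r$ and last $r$ eigenvectors together span $\mathrm{span}\,U\oplus\mathrm{span}\,V$.

For $a\le r<b$ put $\phi_{ab}=x_by_a^\top+x_ay_b^\top$. Then $\langle M,\phi_{ab}\rangle=w_b^\top\mathcal A(M)w_a$ for every $M$, and in particular $\langle F,\phi_{ab}\rangle=0$. For any matrix $\phi$ with $\langle F,\phi\rangle=0$, its asymptotic variance is

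$$\varsigma^2(\phi)=\lim_{t\to\infty}\frac1t\,\mathbb E_\mu\Big(\sum_{u<t}\phi(s_u,s_{u+1})\Big)^2 .$$

**Definition 1** (Subspace Variance).

$$\mathcal V=2\sum_{a\le r}\ \sum_{r<b\le 2m-r}\frac{\varsigma^2(\phi_{ab})}{(\lambda_a-\lambda_b)^2}.$$

**Definition 2** (Lumpable Chains). *The chain is lumpable with respect to a partition $S_1,\dots,S_r$ if the columns of $U$ and $V$ are constant on each block.*

Definition 2 is that of [22] with reversibility dropped. We write $m_-$ and $m_+$ for the smallest and largest block sizes.

# 3 Method

## 3.1 Cutting the Walk Into Excursions

Fix a state $o$, called the *anchor*, and cut the walk at its visits to $o$. Let $N^{(k)}_{ij}$ count the transitions $i\to j$ in the $k$-th excursion. By the strong Markov property, the matrices $N^{(k)}$ are i.i.d. Their mean is $F/\mu_o$, which has the same singular subspaces as $F$. Thus the updates are independent and unbiased, and no transition is discarded after the first visit to $o$.

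## 3.2 Algorithm for Online Factorization

**Algorithm 1** Averaged Oja Iteration Over Excursions

> **Input:** anchor $o$, step size $\eta$, integers $1\le K_0<K$.
>
> **Initialize:** draw $G\in\mathbb R^{2m\times r}$ with i.i.d. $\mathcal N(0,1)$ entries, set $W_0\leftarrow\mathrm{QR}(G)$, and wait until the walk is at $o$.
>
> **For** $k=1,\dots,K$: read one excursion and set $W_k\leftarrow\mathrm{QR}\big(W_{k-1}+\eta\,\mathcal A(N^{(k)})W_{k-1}\big)$.
>
> **Average:** keep the running sum $\overline W=\sum_{k=K_0+1}^{K}W_k(W_{K_0}^\top W_k)^{-1}$.
>
> **Output:** orthonormal bases $\widehat U,\widehat V$ for the column spaces of the upper and lower halves of $\overline W$.

If a matrix above is rank deficient, the output is arbitrary. The matrix $N^{(k)}$ is never stored. On a transition $i\to j$, we add row $m+j$ of $W_{k-1}$ to row $i$ of a buffer, and row $i$ of $W_{k-1}$ to row $m+j$ of the buffer. The algorithm therefore uses $O(mr)$ memory, $O(r)$ operations per transition, and $O(mr^2)$ further operations per excursion.

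## 3.3 Recovering the Network Partition

We add a refinement step, in the spirit of the cluster improvement step of [18]. It also uses $O(mr)$ memory.

**(1)** Run Algorithm 1. Project each row of $\widehat V$ onto the ball of radius $m_-^{-1/2}$, and call the result $\widetilde V$.

**(2)** Continue the walk. For each state $i$, let $\widehat M_{i*}$ be the average of $\widetilde V_{s_{t+1}*}$ over the next $q$ times $t$ with $s_t=i$.

**(3)** Choose $r$ rows of $\widehat M$ as centers, each as far as possible from those already chosen. Assign every state to its nearest center.

# 4 Theory

We first bound the size of an excursion, and then the part of its noise that moves the subspaces. Convergence, lower bounds and partition recovery follow. All proofs are in Appendix A.

## 4.1 Removing Dependency by Regeneration

Define

$$H=\max_i\Big\{\mathbb E_iT_o+\frac{\mu_i}{\mu_{\max}}\mathbb E_oT_i\Big\},\qquad g=\mu_{\max}H,\qquad n_*=H\,\frac{\mu_{\max}^2}{\Delta^2}.$$

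Since $\mathbb E_oT_o=1/\mu_o$, we have $g\ge1$ and $n_*\ge H\ge1/\mu_o$.

**Lemma 1** (Excursion Moments). *The count matrix $N$ of one excursion has mean $F/\mu_o$ and satisfies:*

1. *$\|\mathbb E\,\mathcal A(N)^2\|\le 2g\mu_{\max}/\mu_o$;*
2. *$\mathbb P(\|N\|>x)\le m\,e^{1-x/g}$ for $x\ge0$;*
3. *$\mathbb E\langle N,\phi\rangle^2=\varsigma^2(\phi)/\mu_o$ whenever $\langle F,\phi\rangle=0$.*

Every anchor is allowed. The next lemma shows that a short pilot run finds a good one.

**Lemma 2** (Anchors and Waiting Times).

1. *We have $H\le\min\{2t_{\rm hit},\,4t_{\rm mix}/\mu_o\}$.*
2. *Let $H_*$ be the value of $H$ for an anchor of mass $\mu_{\max}$. Let $o$ be the first state to be visited $k\ge8\mu_{\max}H_*\log(2m/\delta)$ times. Then $H\le7H_*$ with probability at least $1-\delta$. This pilot has expected length at most $H_*+k/\mu_{\max}$.*
3. *With probability at least $1-\delta$, state $j$ is visited $k+1$ times within $2k/\mu_j+2\log(e/\delta)\max_i\mathbb E_iT_j$ steps.*

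Put $n=K/\mu_o$ and $n_0=K_0/\mu_o$. Algorithm 1 reads at most $n+H$ transitions in expectation, and at most $2n+2H\log(e/\delta)$ with probability $1-\delta$.

## 4.2 A Variance Bound Without Mixing

**Theorem 1** (Variance of Singular Subspaces). *For every irreducible chain with $\Delta>0$,*

$$\mathcal V_0:=\sum_{a\le r<b\le2m}\varsigma^2(\phi_{ab})\le2r\mu_{\max}\min\{\rho^2,g\}.$$

*Consequently,*

$$\mathcal V\le\overline{\mathcal V}:=\frac{4r\mu_{\max}}{\Delta^2}\min\{\rho^2,g\}.$$

A general function of the chain can have asymptotic variance of order $t_{\rm mix}$ times its stationary variance. The functions $\phi_{ab}$ are special because

$$(\lambda_a-\lambda_b)\,\phi_{ab}=\underbrace{\lambda_ax_ay_b^\top-\lambda_bx_by_a^\top}_{f}\;+\;\underbrace{\lambda_ax_by_a^\top-\lambda_bx_ay_b^\top}_{f^*}.\tag{4}$$

By (3), $f$ is a martingale increment for the chain, and $f^*$ is one for its time reversal. Neither has any autocorrelation.

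## 4.3 Finite-Sample Convergence of Algorithm 1

**Theorem 2** (Main Theorem). *There are absolute constants $c,C>0$ with the following property. Let $L=\log(mn)$ and suppose that*

$$\frac{CL}{n_0}\le\eta\Delta\le\frac{c}{n_*L^3}.\tag{5}$$

*Then the output of Algorithm 1 satisfies*

$$(\mathbb E\,\ell)^{1/2}\le\sqrt{\frac{\mathcal V}{n-n_0}}+C\eta\Delta\sqrt{n_*\overline{\mathcal V}L}.$$

Substituting two choices of the parameters gives the following.

**Corollary 1** (Sample Complexity).

*(a) Take $K$ even, $K_0=K/2$ and $\eta=2CL/(\Delta n)$. There is an absolute constant $C'$ such that $\mathbb E\,\ell\le5\overline{\mathcal V}/n$ whenever $n\ge C'n_*\log^4(mn_*)$. Hence, for every $\epsilon>0$, we obtain $\mathbb E\,\ell\le\epsilon$ with*

$$n=O\Big(\frac{r\mu_{\max}}{\epsilon\Delta^2}\min\{\rho^2,g\}+n_*\log^4(mn_*)\Big).$$

*(b) Take $\eta=K^{-2/3}$ and $K_0=\lceil K^{3/4}\rceil$, which requires no knowledge of the chain. For every anchor,*

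$$\limsup_{K\to\infty}\ n\,\mathbb E\,\ell\le\mathcal V.$$

Part (a), Lemma 2 and Markov's inequality give (2) with success probability $9/10$, the level used in [22]. Consecutive runs with the same anchor are independent, so the median step of [22, Appendix B] can be used to raise this probability.

## 4.4 Lower Bounds

A *procedure* observes the walk from a fixed initial state up to a stopping time, and then outputs an estimate. It may be randomized and may use unlimited memory.

**Theorem 3** (Optimality).

*(a) Let $\mathcal U$ be any neighborhood of $P$ among chains with the same support and $\Delta>0$. For any sequence of procedures whose expected lengths on $\mathcal U$ are at most $n$,*

$$\liminf_{n\to\infty}\ n\sup_{P'\in\mathcal U}\mathbb E_{P'}\,\ell\ \ge\ \mathcal V(P).$$

*(b) For all integers $r,k\ge2$, there is a reversible chain with $\rho=2\sqrt k+1$ and $\mathcal V\ge\rho^2r\mu_{\max}/(108\Delta^2)$.*

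*(c) For all $0<p\le\beta\le1/4$, there are two reversible chains with $r=1$, $H\asymp1/p$ and $\Delta/\mu_{\max}\asymp\beta$ that have the following property. Any procedure achieving $\ell\le1/8$ with probability $9/10$ on both has expected length at least $n_*/9$.*

Thus the constant in Corollary 1(b) is optimal at every chain. The factor $\rho^2$ cannot be improved in general. The burn-in is necessary in the worst case, up to logarithms.

## 4.5 Recovery of the Network Partition

**Theorem 4** (Exact Recovery). *Suppose the chain is lumpable, and put $\kappa=\mu_{\max}/\sigma_r$. With suitable parameters, the procedure of Section 3.3 has probability at least $9/10$ of recovering the partition exactly within*

$$O\Big(n_*\log^4(mn_*)+\kappa^2m_+\|P\|_{2,\infty}^2\,\overline{\mathcal V}+\Big(\frac{\kappa^2m_+}{m_-\,\mu_{\min}}+t_{\rm hit}\Big)\log m\Big)$$

*transitions.*

# 5 Examples

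## 5.1 Metastable Communities

Split the states into $r\ge2$ equal blocks and fix $0<p\le1/2$. With probability $1-p$, the walk moves to a uniform state of its own block. Otherwise it moves to a uniform state of the whole network.

Here $\mu$ is uniform, $\Delta=(1-p)/m$, $\rho=1$ and $t_{\rm mix}\asymp1/p$. Formula (7) below gives $t_{\rm hit}\le m+r/p$. Also $\kappa\le2$ and $m_+\|P\|_{2,\infty}^2\le1$. The guaranteed numbers of transitions are as follows.

| Task | Diffusion limit of [22] | This paper |
|---|---|---|
| Subspace error $\epsilon$ | $\widetilde O\big(rm/(p\epsilon)\big)$ | $O(rm/\epsilon)+\widetilde O(m+r/p)$ |
| Exact partition | $\widetilde O(m^2/p)$ | $\widetilde O(rm+r/p)$ |

In this family, a mixing time as large as $m$ costs only logarithmic factors.

## 5.2 Hard Networks

For Theorem 3(b), take $r$ stars with $k$ leaves each. Give every vertex a loop of weight $1$, and every center–leaf edge weight $1/k$. Then add $1/r$ to each entry of the weight matrix that is indexed by two centers, including the diagonal entries.

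For Theorem 3(c), take the two-state chains $P^\pm$ with $P^\pm_{12}=p(1\mp\beta)$ and $P^\pm_{21}=p(1\pm\beta)$. They have $\overline{\mathcal V}\le4/\beta^4$ for all $p$, while $n_*\to\infty$ as $p\to0$. So the second term of Corollary 1(a) cannot be absorbed into the first.

# 6 Conclusions and Discussions

For the singular subspaces of a network with bounded $\rho$, slow mixing is a one-time cost, and linear memory loses nothing asymptotically. Our results relate to the closest earlier ones as follows.

**(1)** The online analyses [22, 7] downsample the data and study limiting processes. Theorem 2 is a finite-sample bound, and it removes both the downsampling factor and the logarithms from the $1/\epsilon$ term.

**(2)** Kumar and Sarkar [12] avoid downsampling for the top eigenvector of a covariance matrix driven by a reversible chain. Their leading term is multiplied by the relaxation time. We treat transition data, with any rank and without reversibility. Identity (4) is specific to such data, so we make no claim about their covariance model.

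**(3)** The batch bounds [23, 19, 5] are multiplied by $t_{\rm mix}$. Zhang and Wang [23] leave open whether this dependence is optimal for estimating the matrix. Theorems 1–3 answer the corresponding question for the singular subspaces of $F$.

**(4)** Mixing has been removed, or confined to a burn-in, in other problems. Examples are regression [24] and estimation of the whole transition matrix under other losses [6, 3]. The latter needs order $m^2$ samples for dense chains. For block Markov chains with a fixed transition matrix between blocks, [18] obtains exact recovery in batch from order $m\log m$ transitions.

**(5)** For i.i.d. data, tangent coordinates are used in [2, 10, 21], and [21] combines them with Freedman's inequality and a linearization, as we do. Viewing all updates as one matrix applied to an independent start appears in [11, 4]. Pham, Rinaldo and Sarkar [16] obtain the i.i.d. analogue of $\mathcal V$ for averaged Oja iterates, up to a constant factor. The burn-in conditions of [10, 21, 16] grow polynomially in $r$. The factorization (10) below lets us avoid this.

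**(6)** The asymptotic efficiency of empirical transition frequencies is classical [9]. Theorem 3(a) is the form of that fact needed here. Our contribution is to bound $\mathcal V$ and to attain it online.

We have not optimized the factor $\log^4$ in the burn-in. When $t_{\rm mix}$ and $\epsilon$ are both constant, batch bounds can be smaller by logarithms. The step size in Corollary 1(a) also needs $\Delta/\mu_o$ up to a constant factor.

# A Proof Details

## A.1 Proofs of Lemmas 1 and 2

We use three standard facts [1]. An excursion from $o$ visits $i$ on average $\mu_i/\mu_o$ times. For $l\ne o$, the escape probability $q_l=\mathbb P_l(T_o<T_l)$ satisfies

$$1/q_l=\mu_l(\mathbb E_lT_o+\mathbb E_oT_l),\qquad\text{and hence }1/q_l\le g.\tag{6}$$

For an aperiodic chain and $i\ne j$,

$$\mu_j\,\mathbb E_iT_j=\sum_{t\ge0}\big((P^t)_{jj}-(P^t)_{ij}\big).\tag{7}$$

*Proof of Lemma 1.* The first fact gives $\mathbb EN=F/\mu_o$. An excursion is a closed path, so the $l$-th row sum and column sum of $N$ both equal the number $N_l$ of visits to $l$. We have $N_o=1$. For $l\ne o$, conditionally on $N_l>0$, the count $N_l$ is geometric with mean $1/q_l$.

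*Part 1.* We claim that $\mathbb E[N_{ij}N_l]\le2g\,\mathbb EN_{ij}$ for all $i,j,l$. This is clear for $l=o$. For $l\ne o$, count the pairs of times $(t,u)$ in the excursion with $(s_t,s_{t+1})=(i,j)$ and $s_u=l$.

By the Markov property at time $t+1$, the pairs with $u>t$ contribute at most $\mathbb EN_{ij}/q_l$. Let $e_l$ be the expected number of transitions $i\to j$ made from a start at $l$ until $T_o$. By the Markov property at time $u$, the pairs with $u\le t$ contribute

$$\mathbb EN_l\cdot e_l=\mathbb P_o(T_l<T_o)\,e_l/q_l\le\mathbb EN_{ij}/q_l .$$

The claim now follows from (6). For a unit vector $x$, Cauchy–Schwarz gives

$$\mathbb E\|N^\top x\|^2\le\sum_{i,j}\mathbb E[N_jN_{ij}]\,x_i^2\le2g\mu_{\max}/\mu_o .$$

The same argument bounds $\mathbb E\|Nx\|^2$. Finally, $\mathcal A(N)^2=\mathrm{diag}(NN^\top,N^\top N)$.

*Part 2.* The row and column sums give $\|N\|\le\max_lN_l$. By (6) and $g\ge1$, we have $\mathbb P(N_l>x)\le e^{1-x/g}$. Take a union bound.

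*Part 3.* The vector $\bar\phi_i=\sum_jP_{ij}\phi(i,j)$ has $\mu$-mean zero, so $h-Ph=\bar\phi$ has a solution. Put

$$\widetilde\phi(i,j)=\phi(i,j)+h_j-h_i,\qquad\text{so that}\quad\sum_jP_{ij}\widetilde\phi(i,j)=0.\tag{8}$$

Partial sums of $\widetilde\phi$ along the walk form a martingale. They differ from those of $\phi$ by a bounded amount, so $\varsigma^2(\phi)=\sum_{ij}F_{ij}\widetilde\phi(i,j)^2$. On a closed path, $\langle N,\phi\rangle=\langle N,\widetilde\phi\rangle$. Optional stopping then gives

$$\mathbb E\langle N,\phi\rangle^2=\sum_{ij}\mathbb EN_{ij}\,\widetilde\phi(i,j)^2=\varsigma^2(\phi)/\mu_o.\qquad\square$$

*Proof of Lemma 2.* *Part 1.* The bound by $2t_{\rm hit}$ is immediate. Any two rows of $P^t$ are within total variation distance $2^{-\lfloor t/t_{\rm mix}\rfloor}$. So (7) gives $\mathbb E_iT_j\le2t_{\rm mix}/\mu_j$, which also holds for $i=j$. This proves the second bound.

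*Part 2.* Let $*$ be the anchor defining $H_*$, and put $u=1/(2\mu_{\max}H_*)\le1/2$. Fix $j$ with $\mu_j<\mu_{\max}/4$. A geometric variable $\xi\ge1$ with parameter $q_j\ge2u$ satisfies $\mathbb E(1+u)^\xi\le1+2u/q_j\le2$. Therefore an excursion from $*$ satisfies

$$\mathbb E(1+u)^{N_j}\le1+2u\,\mathbb EN_j\le e^{u/2}.$$

State $j$ is selected only if it is visited $k$ times during the initial segment and the first $k-1$ excursions from $*$. This has probability at most $2e^{ku/2}(1+u)^{-k}\le2e^{-ku/4}\le\delta/m$.

So $\mu_o\ge\mu_{\max}/4$ with probability at least $1-\delta$. In that case, passing through $*$ gives $\mathbb E_iT_o\le5H_*$ and $(\mu_i/\mu_{\max})\mathbb E_oT_i\le2H_*$. The pilot ends no later than the $k$-th visit to $*$, which bounds its expected length.

*Part 3.* Let $h=\max_i\mathbb E_iT_j$. We have $T_j^d\le d!\sum_{0\le t_1\le\dots\le t_d}\mathbf 1\{t_d<T_j\}$, so the Markov property gives $\mathbb E_iT_j^d\le d!\,h^{d-1}\mathbb E_iT_j$. Hence $\mathbb E_ie^{T_j/(2h)}\le\exp(\mathbb E_iT_j/h)$. The time $T$ of visit number $k+1$ thus satisfies $\mathbb Ee^{T/(2h)}\le\exp(1+k/(\mu_jh))$. Apply Markov's inequality. $\square$

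## A.2 Proof of Theorem 1

Fix $a\le r<b$, and let $f,f^*$ be as in (4). By (3),

$$\sum_jF_{ij}f(i,j)=\lambda_a\lambda_b\,x_a(i)x_b(i)-\lambda_b\lambda_a\,x_b(i)x_a(i)=0\quad\text{for all }i,$$

$$\sum_iF_{ij}f^*(i,j)=\lambda_a\lambda_b\,y_b(j)y_a(j)-\lambda_b\lambda_a\,y_a(j)y_b(j)=0\quad\text{for all }j.$$

Consider the stationary chain. The first line says that $f(s_t,s_{t+1})$ has mean zero given $s_0,\dots,s_t$. The second says that $f^*(s_t,s_{t+1})$ has mean zero given $s_{t+1},s_{t+2},\dots$. So each of these two sequences has pairwise orthogonal terms.

Write $|\psi|^2=\sum_{ij}F_{ij}\psi(i,j)^2$. The triangle inequality in $L^2$ gives

$$\varsigma(\phi_{ab})\le\frac{|f|+|f^*|}{\lambda_a-\lambda_b}\le\frac{\lambda_a+|\lambda_b|}{\lambda_a-\lambda_b}\Big(|x_by_a^\top|+|x_ay_b^\top|\Big).$$

The last fraction equals $1$ if $\lambda_b\le0$, and is at most $\rho$ otherwise. Since the $w_b$ form an orthonormal basis, $\sum_{b=1}^{2m}x_b(i)^2=\sum_{b=1}^{2m}y_b(j)^2=1$. Therefore

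$$\sum_{b>r}\varsigma^2(\phi_{ab})\le2\rho^2\Big(\sum_j\mu_jy_a(j)^2+\sum_i\mu_ix_a(i)^2\Big)\le2\rho^2\mu_{\max}.$$

By Lemma 1, the same sum is also at most $\mu_o\,\mathbb E\|\mathcal A(N)w_a\|^2\le2g\mu_{\max}$. Sum over $a\le r$, and note that $\mathcal V\le2\mathcal V_0/\Delta^2$. $\square$

## A.3 Proof of Theorem 2

We first analyze a reference path that uses the same data but starts at the true subspace. We then show that the algorithm merges with this path. Implied constants do not depend on $c\le1$ or $C\ge1$. We take $c$ small and $C$ large.

**Step 0: bounded updates.** Let $X_k$ be $\mathcal A(N^{(k)})$ written in the basis $(w_a)$. Split it into blocks $X_k^{11},X_k^{12},X_k^{21},X_k^{22}$, with $X_k^{11}$ of size $r\times r$. Its mean is the diagonal matrix $\mathrm{diag}(\Lambda_1,\Lambda_2)$ with entries $\lambda_a/\mu_o$. Set

$$\delta=(mn)^{-2},\quad\gamma=\frac\Delta{\mu_o},\quad\gamma_{ab}=\frac{\lambda_a-\lambda_b}{\mu_o},\quad v=\frac{2g\mu_{\max}}{\mu_o},\quad\nu=\frac{\mathcal V_0}{\mu_o},\quad\zeta=\sqrt{\eta\Delta n_*L}.$$

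Let $p=\delta/K$ and $R_0=g\log(em/p)$. Lemma 1 gives $\mathbb P(\|X_k\|>R_0)\le p$ and $\mathbb E(\|X_k\|-R_0)_+\le gp$. Using independent auxiliary randomness, enlarge $\{\|X_k\|>R_0\}$ to an event $\mathcal B_k$ of probability exactly $p$. On $\mathcal B_k$, replace $X_k$ by $\mathbb E[X_k\mid\mathcal B_k]$.

With probability at least $1-\delta$, no matrix is changed. The new matrices are i.i.d., and each is a conditional expectation of the old one. So the mean is unchanged, and second moments do not increase. From now on $X_k$ denotes the new matrix. Since $K\le n$,

$$\|X_k\|\le R:=R_0+g\lesssim gL,\qquad\|\mathbb EX_k^2\|\le v,\qquad\mathbb E(X_k)_{ba}^2\le\varsigma^2(\phi_{ab})/\mu_o\quad(a\le r<b).$$

In particular, $\mathbb E\|X_k^{21}\|_{\rm F}^2\le\nu$ and $\|\Lambda_i\|\le\min\{R,\sqrt v\}$. We have $v/\gamma=2n_*\Delta$ and $g\le n_*\Delta$. So (5) implies

$$\sqrt{\eta vL/\gamma}+\eta RL\lesssim\zeta,\qquad\delta\le\zeta\le\sqrt c,\qquad K_0\eta\gamma\ge CL.\tag{9}$$

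**Step 1: the reference path.** Set $Z_0=Y_0=0$, and for $k\ge1$ define

$$B_k=X_k^{11}+X_k^{12}Y_{k-1},\qquad\Gamma_k=(I+\eta B_k)^{-1},\qquad\Phi_k=X_k^{21}+X_k^{22}Y_{k-1}-Y_{k-1}B_k,$$

$$Z_k=Y_{k-1}+\eta\Phi_k\Gamma_k,\qquad\Omega_k=I+\eta(X_k^{22}-Z_kX_k^{12}),\qquad Y_k=Z_k\mathbf 1\{k<\tau\}.$$

Here $\tau$ is the first $k$ with $\|Z_k\|>1$. We always have $\|Y_k\|\le1$ and $\|\Gamma_k\|\le2$. Block multiplication verifies that

$$(I+\eta X_k)\begin{bmatrix}I&0\\Y_{k-1}&I\end{bmatrix}=\begin{bmatrix}I&0\\Z_k&I\end{bmatrix}\begin{bmatrix}\Gamma_k^{-1}&\eta X_k^{12}\\0&\Omega_k\end{bmatrix}.\tag{10}$$

Write $\mathbb E'$ for expectation given $X_1,\dots,X_{k-1}$. Call a random matrix $M$ *tame* if $\|M\|\lesssim R$ and $\|\mathbb E'MM^\top\|+\|\mathbb E'M^\top M\|\lesssim v$. Multiplying $X_k$ on either side by predictable matrices of norm $O(1)$ gives a tame matrix. Thus $B_k$, $\Phi_k$ and the blocks of $X_k$ are tame. If $M_1$ and $M_2$ are tame, then

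$$\|\mathbb E'M_1\Gamma_kM_2\|\lesssim v\qquad\text{and}\qquad\eta M_1\Gamma_kM_2\text{ is tame}.\tag{11}$$

The first claim follows from Cauchy–Schwarz, and the second from $\eta R\le1$.

Let $\mathcal TZ=Z+\eta(\Lambda_2Z-Z\Lambda_1)$. This map multiplies entry $(b,a)$ by $1-\eta\gamma_{ab}\in[0,1-\eta\gamma]$. We have $\mathbb E'\Phi_k=\Lambda_2Y_{k-1}-Y_{k-1}\Lambda_1$ and $\Gamma_k=I-\eta\Gamma_kB_k$. Hence

$$Z_k=\mathcal TY_{k-1}+\eta\xi_k+\eta^2e_k,\qquad\xi_k=\Phi_k\Gamma_k-\mathbb E'\Phi_k\Gamma_k,\qquad e_k=-\mathbb E'\Phi_k\Gamma_kB_k.\tag{12}$$

By (11), $\xi_k$ is tame and $\|e_k\|\lesssim v$.

**Step 2: the reference path stays small.** Note that $\mathcal TZ=(I+\eta\Lambda_2)Z(I-\eta\Lambda_1)+\eta^2\Lambda_2Z\Lambda_1$. For $k\le\tau$, unrolling (12) gives

$$Z_k=\sum_{j\le k}(I+\eta\Lambda_2)^{k-j}\big(\eta\xi_j+\eta^2e_j'\big)(I-\eta\Lambda_1)^{k-j},$$

where $e'_j=e_j+\Lambda_2Y_{j-1}\Lambda_1$ has norm $O(v)$. The right side is defined for every $k$. Since $\|I+\eta\Lambda_2\|\,\|I-\eta\Lambda_1\|\le e^{-\eta\gamma}$, the terms $e_j'$ contribute $O(\eta v/\gamma)$.

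For the rest we use the matrix Freedman inequality [20, Corollary 1.3]. Suppose a $d_1\times d_2$ martingale starts at zero, has increments of norm at most $b$, and has both predictable quadratic variations of norm at most $w$. Then its norm exceeds $x$ with probability at most $(d_1+d_2)\exp\big(-\frac{x^2/2}{w+bx/3}\big)$.

For fixed $k$, this applies to the terms $\xi_j$ with $b\lesssim\eta R$ and $w\lesssim\eta v/\gamma$. Take a union bound over $k\le K$ and use (9). With probability at least $1-\delta$, we get $\|Z_k\|\lesssim\zeta$ for all $k\le\min\{\tau,K\}$. For small $c$ this bound is below $1$, so

$$\tau>K\qquad\text{and}\qquad\max_{k\le K}\|Z_k\|\lesssim\zeta.\tag{13}$$

**Step 3: linearization.** Write $\|M\|_{L^2}=(\mathbb E\|M\|_{\rm F}^2)^{1/2}$. Put $z=\max_{k\le K}\|Y_k\|_{L^2}$ and $z_0=\sqrt{\eta\nu/\gamma}$. For all $k$ define

$$Z_k^{\rm lin}=\eta\sum_{j\le k}\mathcal T^{k-j}X_j^{21},\qquad Z_k^{\rm rem}=\sum_{j\le k}\mathcal T^{k-j}\big(\eta(\xi_j-X_j^{21})+\eta^2e_j\big).$$

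By (12), $Z_k=Z_k^{\rm lin}+Z_k^{\rm rem}$ for $k\le\tau$. Independence gives $\|Z_k^{\rm lin}\|_{L^2}\le z_0$.

Since $X_k^{22}$ and $B_k$ are tame, $\|\Phi_k-X_k^{21}\|_{L^2}\lesssim\sqrt v\,z$. Hence $\|\Phi_k\|_{L^2}\lesssim\sqrt\nu+\sqrt v\,z$. The martingale difference $\xi_k-X_k^{21}$ is the conditional centering of $\Phi_k-X_k^{21}-\eta\Phi_k\Gamma_kB_k$. Therefore

$$\|\xi_k-X_k^{21}\|_{L^2}\lesssim\sqrt v\,z+\eta R\sqrt\nu .$$

For any predictable $M$ with $\|M\|_{\rm F}=1$,

$$|\langle M,e_k\rangle|=|\mathbb E'\langle MB_k^\top,\Phi_k\Gamma_k\rangle|\lesssim\sqrt v\,(\mathbb E'\|\Phi_k\|_{\rm F}^2)^{1/2}.$$

So $\|e_k\|_{L^2}\lesssim\sqrt{v\nu}+vz$. Use orthogonality for the martingale terms and the triangle inequality for the $e_j$. This gives

$$\|Z_k^{\rm rem}\|_{L^2}\lesssim\sqrt{\eta/\gamma}\,\big(\sqrt v\,z+\eta R\sqrt\nu\big)+(\eta/\gamma)\big(\sqrt{v\nu}+vz\big)\lesssim\zeta(z+z_0).$$

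Since $\|Y_k\|_{\rm F}\le\|Z_k^{\rm lin}+Z_k^{\rm rem}\|_{\rm F}$, we obtain $z\le z_0+O(\zeta)(z+z_0)$. As $z$ is finite and $c$ is small,

$$z\le2z_0,\qquad\max_{k\le K}\|Z_k^{\rm rem}\|_{L^2}\lesssim\zeta z_0.\tag{14}$$

Let $\mathrm{avg}$ denote the average over $K_0<k\le K$. Entry $(b,a)$ of $\mathrm{avg}\,Z_k^{\rm lin}$ equals $\sum_j\omega_j(X_j)_{ba}$ for deterministic weights $\omega_j\ge0$. Summing geometric series shows that $\omega_j\le1/((K-K_0)\gamma_{ab})$ and $\sum_j\omega_j\le1/\gamma_{ab}$. So the second moment of this entry is at most

$$\frac{\varsigma^2(\phi_{ab})/\mu_o}{(K-K_0)\gamma_{ab}^2}=\frac{\varsigma^2(\phi_{ab})}{(n-n_0)(\lambda_a-\lambda_b)^2}.$$

Let $[Z]_{\rm mid}$ denote the rows with $r<b\le2m-r$. By Definition 1,

$$2\,\big\|[\mathrm{avg}\,Z_k^{\rm lin}]_{\rm mid}\big\|_{L^2}^2\le\frac{\mathcal V}{n-n_0}.\tag{15}$$

**Step 4: the algorithm merges with the reference path.** We can write

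$$\Gamma_k=I-\eta\big(B_k-\eta B_k\Gamma_kB_k\big),\qquad\Omega_k=I+\eta\big(X_k^{22}-Y_{k-1}X_k^{12}-\eta\Phi_k\Gamma_kX_k^{12}\big).$$

By (11), both brackets are tame. Their conditional means are within $O(\eta v)$ of $\Lambda_1$ and $\Lambda_2$, respectively. Hence

$$\|\mathbb E'\Gamma_k\Gamma_k^\top\|\le e^{-2\eta\lambda_r/\mu_o+O(\eta^2v)},\qquad\|\mathbb E'\Omega_k^\top\Omega_k\|\le e^{2\eta\lambda_{r+1}/\mu_o+O(\eta^2v)}.$$

Put $\Gamma_{1:k}=\Gamma_1\cdots\Gamma_k$ and $\Omega_{k:1}=\Omega_k\cdots\Omega_1$. By successive conditioning, the expected squared Frobenius norm of each product is at most $2m$ times the $k$-th power of its bound above. By (9), $\eta v\lesssim c\gamma$. Markov's inequality and a union bound now show that, with probability at least $1-2\delta$,

$$\|\Omega_{k:1}\|_{\rm F}\,\|\Gamma_{1:k}\|_{\rm F}\le(2mK/\delta)\,e^{-k\eta\gamma/2}\qquad\text{for all }k\le K.\tag{16}$$

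In the basis $(w_a)$, the matrix $G=[G_1;G_2]$ is still standard Gaussian and independent of the data. QR steps do not change column spaces. On $\{\tau>K\}$, iterating (10) shows that $W_k$ has the same column space as

$$\begin{bmatrix}I&0\\Z_k&I\end{bmatrix}\begin{bmatrix}\Gamma_{1:k}^{-1}(G_1+\Xi_kG_2)\\\Omega_{k:1}G_2\end{bmatrix},$$

where $\Xi_k$ depends only on the data. This is the column space of $[I;\widehat Z_k]$, where

$$\widehat Z_k=Z_k+\Omega_{k:1}G_2(G_1+\Xi_kG_2)^{-1}\Gamma_{1:k}.$$

Condition on the data and on $G_2$. Then $G_1+\Xi_kG_2$ is a shifted standard Gaussian matrix. Each of its columns lies within distance $x$ of the span of the others with probability at most $x$. The rows of its inverse have norms equal to the reciprocals of these distances.

Taking $x=\delta/(rK)$ shows that $\|(G_1+\Xi_kG_2)^{-1}\|_{\rm F}\le r^{3/2}K/\delta$ for all $k\le K$, with probability at least $1-\delta$. Also $\|G_2\|_{\rm F}^2\le2mr/\delta$ with probability at least $1-\delta$. Combining these bounds with (16) and (9), for large $C$,

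$$\|\widehat Z_k-Z_k\|_{\rm F}\le(mn)^{O(1)}e^{-CL/2}\le\delta\qquad(K_0\le k\le K).\tag{17}$$

**Step 5: the output.** Let $\mathcal E$ be the event that Step 0 changed no matrix and that (13) and (17) hold. Then $\mathbb P(\mathcal E^c)\le6\delta$. On $\mathcal E$ we have $\|\widehat Z_k\|\lesssim\zeta$ for $K_0\le k\le K$. Moreover,

$$W_k(W_{K_0}^\top W_k)^{-1}=[I;\widehat Z_k]\,(I+\widehat Z_{K_0}^\top\widehat Z_k)^{-1}M_0$$

for an invertible matrix $M_0$ that does not depend on $k$. Sum over $k$ and normalize the top block. We find that $\overline W$ has the column space of $[I;\widehat Z]$, where

$$\widehat Z=\mathrm{avg}\,\widehat Z_k(I+O_k),\qquad\|O_k\|\lesssim\zeta^2.$$

Write $[I;\widehat Z]$ in the original coordinates as $[M_U;M_V]$. Both halves have least singular value at least $2^{-1/2}-\|\widehat Z\|$. The middle eigenvectors span the orthogonal complement of $\mathrm{span}\,U\oplus\mathrm{span}\,V$, so

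$$\|(I-UU^\top)M_U\|_{\rm F}^2+\|(I-VV^\top)M_V\|_{\rm F}^2=\|[\widehat Z]_{\rm mid}\|_{\rm F}^2.$$

It follows that $\sqrt\ell\le(\sqrt2+O(\zeta))\|[\widehat Z]_{\rm mid}\|_{\rm F}$. Hence, on $\mathcal E$,

$$\sqrt\ell\le\sqrt2\,\big\|[\mathrm{avg}\,Z_k^{\rm lin}]_{\rm mid}\big\|_{\rm F}+O\Big(\mathrm{avg}\,\|Z_k^{\rm rem}\|_{\rm F}+\zeta\,\mathrm{avg}\,\|Y_k\|_{\rm F}+\delta\Big).$$

Off $\mathcal E$ we use $\ell\le2r$. By (14) and (15),

$$(\mathbb E\,\ell)^{1/2}\le\sqrt{\mathcal V/(n-n_0)}+O\big(\zeta z_0+\sqrt{r\delta}\big).$$

Theorem 1 gives $z_0^2=\eta\mathcal V_0/\Delta\le\eta\Delta\overline{\mathcal V}$, so $\zeta z_0\le\eta\Delta\sqrt{n_*\overline{\mathcal V}L}$. Finally, $\sqrt{r\delta}\le1/n\le\eta\Delta$ and $n_*\overline{\mathcal V}L\ge1$. $\square$

## A.4 Proof of Theorem 3

*Part (a).* We use the van Trees argument [8], and may assume $\mathcal V>0$. Let $\alpha=(a,b)$ range over the index pairs in Definition 1. With the notation of (8), put $\psi_\alpha=\widetilde\phi_{ab}/(\lambda_a-\lambda_b)$. Then $\sum_\alpha|\psi_\alpha|^2=\mathcal V/2$. For small $\theta$,

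$$P^\theta_{ij}=P_{ij}\Big(1+\sum_\alpha\theta_\alpha\psi_\alpha(i,j)\Big)$$

is a transition matrix in $\mathcal U$. Let $\mu^\theta$ and $F^\theta$ be its stationary law and frequency matrix.

Let $\Pi_\theta=\mathrm{diag}(U_\theta U_\theta^\top,V_\theta V_\theta^\top)$, and define $\widehat\Pi$ likewise from the estimate. Set $u_\alpha(\theta)=w_b^\top\Pi_\theta w_a$ and $\widehat u_\alpha=w_b^\top\widehat\Pi w_a$. The matrix $\widehat\Pi-\Pi_\theta$ is symmetric and commutes with $\mathrm{diag}(I,-I)$. The latter exchanges the spans of the first $r$ and last $r$ eigenvectors, and preserves the middle span. So the four blocks of $\widehat\Pi-\Pi_\theta$ that join the middle span to the other two have equal norms. Therefore

$$\ell=\tfrac12\|\widehat\Pi-\Pi_\theta\|_{\rm F}^2\ge2\|\widehat u-u(\theta)\|^2.$$

The matrix $\Pi_\theta$ is a spectral projector of $\mathcal A(F^\theta)$, and it is smooth in $\theta$. At $\theta=0$, first-order perturbation theory gives

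$$\partial_\alpha u_\alpha=\frac{\partial_\alpha\langle F^\theta,\phi_{ab}\rangle}{\lambda_a-\lambda_b}=\partial_\alpha\langle F^\theta,\psi_\alpha\rangle=|\psi_\alpha|^2 .$$

The second equality holds because $F^\theta$ has equal marginals. The third follows from (8). Hence $\mathrm{div}\,u(0)=\mathcal V/2$.

Let $p_\theta$ be the likelihood of the path up to the stopping time $T$. Its score is a stopped martingale with bounded increments. So the score has mean zero, and

$$\mathbb E_\theta\|\nabla\log p_\theta\|^2=\mathbb E_\theta\sum_{t<T}\iota_\theta(s_t),\qquad\iota_\theta(i)=\sum_{j:P_{ij}>0}\frac{\|\nabla P^\theta_{ij}\|^2}{P^\theta_{ij}}.$$

Put $I(\theta)=\sum_i\mu_i^\theta\iota_\theta(i)$, so that $I(0)=\mathcal V/2$. Solve the Poisson equation for $\iota_\theta-I(\theta)$ and use optional stopping. This bounds the last expectation by $nI(\theta)+C_P$, uniformly for small $\theta$, where $C_P$ does not depend on $n$.

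Now draw $\theta$ from a smooth density $\pi$ that is supported in a small ball and has finite Fisher information $I_\pi$. Integration by parts gives

$$\mathbb E\big\langle\widehat u-u(\theta),\nabla\log(p_\theta\pi)\big\rangle=\mathbb E\,\mathrm{div}\,u(\theta).$$

By Cauchy–Schwarz,

$$\sup_{\mathcal U}\mathbb E\,\ell\ge\frac{2\,(\mathbb E\,\mathrm{div}\,u(\theta))^2}{n\,\mathbb EI(\theta)+C_P+I_\pi}.$$

Multiply by $n$, let $n\to\infty$, and then shrink the ball. The limit is $2(\mathcal V/2)^2/(\mathcal V/2)=\mathcal V$.

*Part (b).* Consider the stars of Section 5.2. The matrix $F$ is the weight matrix divided by $r(k+4)$, and the centers have mass $\mu_{\max}$. The weight matrix has the following eigenvalues, all positive:

- $1+\frac12\big(1\pm\sqrt{1+4/k}\big)$, once each;
- $1\pm k^{-1/2}$, each with multiplicity $r-1$;
- $1$, with multiplicity $r(k-1)$.

Thus $\sigma_r/\sigma_{r+1}=1+k^{-1/2}$, and $\rho=2\sqrt k+1\le3\sqrt k$.

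Unit eigenvectors for $\sigma_r$ are $u=\xi\otimes(2^{-1/2},(2k)^{-1/2}\mathbf 1)$, where $\xi\in\mathbb R^r$ is a unit vector orthogonal to $\mathbf 1$. Unit eigenvectors for $\sigma_{r+1}$ are $u'=e_l\otimes(0,\chi)$, where $\chi\in\mathbb R^k$ is a unit vector orthogonal to $\mathbf 1$. The corresponding function in Definition 1 is $\phi=\frac12(u'u^\top+uu'^\top)$.

Apply part 3 of Lemma 1 with the center of star $l$ as anchor. With probability $1/(3k)$, an excursion goes to leaf $j$, makes $J$ loops with $\mathbb EJ=k$, and returns. In that case $\langle N,\phi\rangle=\xi_l\chi_j\big(2^{-1/2}+J(2k)^{-1/2}\big)$. Hence $\varsigma^2(\phi)\ge\mu_{\max}\xi_l^2/6$. Sum over $l$ and over orthonormal choices of $\xi$ and $\chi$:

$$\mathcal V\ge\frac{(r-1)(k-1)\mu_{\max}}{3\Delta^2}\ge\frac{rk\,\mu_{\max}}{12\Delta^2}\ge\frac{\rho^2r\mu_{\max}}{108\Delta^2}.$$

*Part (c).* Consider $P^\pm$ from Section 5.2, and put $f=p(1-\beta^2)/2\le\beta/2$. Then

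$$F^\pm=\Big(\frac12-f\Big)I+\begin{bmatrix}\pm\beta/2&f\\f&\mp\beta/2\end{bmatrix}.$$

These matrices are positive definite, and $\Delta=\sqrt{\beta^2+4f^2}\in[\beta,\sqrt2\beta]$. Also $1/2\le\mu_{\max}\le5/8$ and $4/(5p)\le H\le8/(3p)$. So $n_*\le25/(24p\beta^2)$.

The top eigenvectors of $F^+$ and $F^-$ lie within angle $\pi/8$ of $e_1$ and $e_2$, respectively. They are therefore at least $\pi/4$ apart. Since $1/8<\sin^2(\pi/8)$, an estimate with $\ell\le1/8$ identifies the sign.

By data processing, the Kullback–Leibler divergence between the two laws of the stopped path is then at least $0.8\log9>1$. Each transition contributes at most $8p\beta^2$ to this divergence, by the $\chi^2$ bound. So the expected length is at least $1/(8p\beta^2)\ge n_*/9$. $\square$

## A.5 Proof of Theorem 4

Both $U$ and $V$ span the space of vectors that are constant on blocks. Their rows in block $S_l$ therefore have norm $|S_l|^{-1/2}$, and rows from different blocks are orthogonal. Since $\mathbf 1\in\mathrm{span}\,V$, the vector $\mu=F\mathbf 1$ lies in $\mathrm{span}\,U$ and is constant on blocks.

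It follows that the rows of $PV=D^{-1}U\,\mathrm{diag}(\sigma_1,\dots,\sigma_r)$ agree within each block. Rows from different blocks are at distance at least $d=\kappa^{-1}\sqrt{2/m_+}$.

Put $\epsilon=d^2/(200\|P\|_{2,\infty}^2)$. By Corollary 1(a), we have $\ell\le\epsilon$ with probability $0.98$ for some $n=O(\overline{\mathcal V}/\epsilon+n_*\log^4(mn_*))$. In that case there is an orthogonal matrix $O$ with $\|\widehat V-VO\|_{\rm F}^2\le2\epsilon$. The rows of $VO$ lie in the ball of radius $m_-^{-1/2}$, so projecting does not increase this distance. Hence

$$\|P\widetilde V-PVO\|_{2,\infty}\le\|P\|_{2,\infty}\sqrt{2\epsilon}=d/10 .$$

Condition on the first phase. By the strong Markov property, $\widehat M_{i*}$ is an average of $q$ i.i.d. vectors with mean $(P\widetilde V)_{i*}$ and norm at most $m_-^{-1/2}$. By the bounded differences inequality, its error exceeds $(1+\sqrt{2x})/\sqrt{qm_-}$ with probability at most $e^{-x}$. So some $q=O(\kappa^2(m_+/m_-)\log m)$ makes all these errors at most $d/10$, with probability $0.98$.

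The rows of $\widehat M$ are now at most $2d/5$ apart within a block, and at least $3d/5$ apart across blocks. The last step of the procedure therefore picks one center from each block and assigns every state correctly.

By part 3 of Lemma 2, the first phase takes $O(n+H)$ transitions with probability $0.98$. With a union bound over the states, the same lemma shows that the second phase takes $O(q/\mu_{\min}+t_{\rm hit}\log m)$ transitions with probability $0.98$. The four failure probabilities sum to less than $1/10$. $\square$
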